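# Linear Covariance Estimation without Spurious Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation of a $p\times p$ covariance matrix in a given $m$-dimensional linear space. The problem is nonconvex and can have several local solutions. We prove that, with high probability, the likelihood has exactly one stationary point once the sample size exceeds a constant multiple of $m$. The constant depends neither on $p$ nor on any condition number, and the order $m$ cannot be improved in general. The result allows convex constraints, some non-Gaussian data, and slight misspecification. A scoring method with a closed-form step size finds the global solution from every starting point. Consequently, maximum likelihood learns every Gaussian linear covariance model to total variation error $\varepsilon$ from the optimal number $\Theta(m/\varepsilon^2)$ of samples.

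**Keywords:** linear covariance models, nonconvex likelihood, Fisher scoring, metric entropy, distribution learning.

## 1 Introduction

Many models in machine learning, statistics and signal processing express a covariance matrix as a linear combination of known matrices. Let $\mathcal L$ be an $m$-dimensional space of symmetric $p\times p$ matrices, and let $\mathcal L_{++}\ne\emptyset$ be its positive definite part. Given observations $x_1,\dots,x_n$ and $S:=n^{-1}\sum_i x_ix_i^T$, we consider

$$
\min_{\Sigma\in\mathcal L_{++}}\ \big\{F(\Sigma):=f(\Sigma)+g(\Sigma)\big\},\qquad f(\Sigma):=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S). \tag{1}
$$

Up to normalization, $f$ is the negative Gaussian log-likelihood. The function $g:\mathcal L\to[0,+\infty]$ is proper, closed and convex. The main cases are $g=0$ and the indicator of a convex set.

Problem (1) has been attacked with local methods since Anderson (1973). Its objective, however, is the sum of a concave and a convex function on an unbounded domain, so a local method may stop at the wrong point. The general guarantees in the literature require a good initial estimate, together with either $n\to\infty$ or $n>p$ (Table 1).

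*Table 1: Guarantees for likelihood optimization in general linear covariance models.*

| Source | Sample size | Initial point | Conclusion |
|---|---|---|---|
| Anderson (1973) | $n\to\infty$, fixed model | consistent | one scoring step is efficient |
| Zwiernik et al. (2017) | proportional to $p$ or larger | in $\{0\prec\Sigma\prec2S\}$ | hill climbing succeeds if this region contains the global solution |
| This paper | $n\ge Cm$, any $p$ | arbitrary | a single stationary point, reached by scoring |

This leads to our question: *"How many samples remove every spurious stationary point of (1), and can this number be independent of the dimension and the conditioning?"* We show that a constant number of samples per parameter suffices, in the following sense.

**Definition 1 (Unimodality).** A point $\Sigma\in\operatorname{dom}F:=\mathcal L_{++}\cap\operatorname{dom}g$ is *stationary* if
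$$
\langle\nabla f(\Sigma),M-\Sigma\rangle+g(M)-g(\Sigma)\ge0\qquad\text{for all }M\in\mathcal L .
$$
Problem (1) is *unimodal* if it has exactly one stationary point and that point is a global minimizer.

Every local minimizer is stationary. When $g=0$, the stationary points are all the positive definite solutions of the likelihood equations, including saddle points.

### 1.1 Why should the sample size be free of dimension and conditioning?

In several common models, $m$ is small while $p$ and the condition number are very large.

**Kernel combinations.** Variance component models and Gaussian processes with multiple kernels take $\Sigma=\sum_{j\le m}\theta_jG_j$, with known $G_j\succeq0$ and weights $\theta_j\ge0$. Here $p$ counts the input locations and $n$ counts the independent tasks. Smooth kernels with little noise give nearly singular matrices.

**Stationary signals.** A record of length $p$ from a moving average process of order $q$ has a banded Toeplitz covariance with $m=q+1$ parameters. If the spectral density has a zero, the condition number diverges with $p$.

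In both examples one often has $n<p$. Then $S$ is singular and the region $\{0\prec\Sigma\prec2S\}$ is empty.

### 1.2 Related work

The scoring iteration is due to Anderson (1973). Other local methods include those of Burg et al. (1982) and Chaudhuri et al. (2007). Drton and Richardson (2004) exhibit multimodality in a closely related regression model and show that it disappears asymptotically when the model holds. Sturmfels et al. (2020) compute all critical points by numerical algebraic geometry. For a generic model with $m=2$ there are already $2p-3$ complex critical points (Coons et al., 2020).

The closest work is Zwiernik et al. (2017). They observe that $f$ is strictly convex on $\{0\prec\Sigma\prec2S\}$. Using Wishart asymptotics, they estimate the probability that this region contains the true parameter, the global solution and a least squares initializer, and they report convex-like behavior at $n\simeq14p$. Their argument needs $n\ge p$ and does not exclude stationary points outside the region.

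That the *population* likelihood has no spurious stationary point follows from a short calculation; see Busbib and Wiesel (2025) for a Toeplitz version. General tools for transferring such a property to finite samples (Mei et al., 2018) need a bounded domain and uniform derivative bounds. Neither is available for (1).

In distribution learning, Devroye et al. (2020) obtain optimal total variation rates for graphical models, where the *inverse* covariance is linear in the parameters. For our models, their minimum distance method and the bound of Goldberg and Jerrum (1995) would give $O(m\log(2p)/\varepsilon^2)$ samples, without an efficient algorithm. Additive spectral norm bounds, such as those of Eldar et al. (2020) for Toeplitz matrices, control total variation only through the condition number.

### 1.3 Our contributions

1. We prove that (1) is unimodal with probability $1-e^{-t}$ when $n\ge C(m+t)$. Its solution has affine-invariant error $O(\sqrt{(m+t)/n})$.
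2. We show that a damped proximal scoring method reaches accuracy $\tau$ from any $\Sigma_0$ in $O(F(\Sigma_0)-\min F+\log(1/\tau))$ iterations.
3. We deduce that every Gaussian linear covariance model has sample complexity $\Theta((m+\log(1/\delta))/\varepsilon^2)$ in total variation, and that this method attains it.

The main tool is a covering bound for the set of inverses $\{\Sigma^{-1}:\Sigma\in\mathcal L_{++}\}$. Inversion has degree $p$, so general bounds for algebraic sets (e.g., Zhang and Kileel, 2023) depend on $p$. We show that within distance $\rho$ of the identity, inversion can be replaced by a rational map whose degree depends only on $\rho$ and the accuracy. Sampling fluctuations therefore grow slowly with $\rho$, and the pull of the likelihood toward the truth dominates them at every large scale.

**Paper outline.** Section 2 fixes notation and quotes the results we use. Section 3 states the main theorems and the algorithm. Section 4 gives applications and lower bounds, and Section 5 concludes. The proofs are in the appendix.

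## 2 Preliminaries

**Notation.** For symmetric matrices, $\langle A,B\rangle:=\operatorname{tr}(AB)$. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, and $\|\cdot\|_{\rm op}$ the operator norm. The orthogonal projection onto $\mathcal L$ is $P_{\mathcal L}$. Nets are always subsets of the set they cover. The letters $c,C$ denote positive constants that may change from line to line and depend only on the parameter $B$ of Assumption A.1 below.

**Local norm and derivatives.** For $\Sigma\succ0$, let $\|A\|_\Sigma:=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|$. This is the norm induced by the Hessian of the self-concordant function $-\log\det$. With $K:=\Sigma^{-1}$,
$$
\nabla f(\Sigma)=K-KSK,\qquad D^2f(\Sigma)[A,A]=2\,b_\Sigma(A)-\|A\|_\Sigma^2,\qquad b_\Sigma(A):=\langle KAKAK,S\rangle. \tag{2}
$$

**Sign patterns** (Warren, 1968). Any $N\ge m$ real polynomials of degree at most $k$ in $m$ variables realize at most $(4ekN/m)^m$ sign vectors in $\{-1,1\}^N$.

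**Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1). Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\mathbb Ee^{|\xi_i|/\sigma}\le2$. Then $|n^{-1}\sum_i\xi_i|\le C\sigma(\sqrt{y/n}+y/n)$ with probability at least $1-2e^{-y}$.

**Distance between Gaussians** (Devroye et al., 2018, Theorem 1.1). For $\Sigma,\Sigma'\succ0$,
$$
\tfrac1{100}\min\{1,\|\Sigma'-\Sigma\|_\Sigma\}\le \mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le\tfrac32\|\Sigma'-\Sigma\|_\Sigma. \tag{3}
$$

## 3 Global optimization of the likelihood

The following two assumptions are in force throughout this section.

**Assumption A.1.** We have $x_i=\Sigma_*^{1/2}z_i$ with $\Sigma_*\succ0$, where the $z_i$ are independent copies of a vector $z$ with $\mathbb Ezz^T=I$. For some $B\ge1$, all symmetric $A$ with $\|A\|=1$, all unit vectors $v$ and all $s>0$,
$$
\mathbb E\exp\big(|z^TAz-\operatorname{tr}A|/B\big)\le2,\qquad \mathbb P(|v^Tz|\le s)\le Bs .
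$$

Gaussian data satisfy A.1 with an absolute constant $B$. It also holds when $z$ has independent centered sub-Gaussian coordinates with bounded densities (Rudelson and Vershynin, 2013, 2015).

**Assumption A.2.** For some $t\ge1$ and some nonrandom $\Sigma_\circ\in\operatorname{dom}F$,
$$
\eta:=\sqrt{\frac{m+t}{n}}+\|\Sigma_*-\Sigma_\circ\|_{\Sigma_\circ}+\sqrt{g(\Sigma_\circ)}\ \le\ c_0 ,
$$
where $c_0\le1/2$ is a sufficiently small positive constant depending only on $B$.

If $\Sigma_*\in\mathcal L$ and $g(\Sigma_*)=0$, we take $\Sigma_\circ=\Sigma_*$. Then A.2 just says that $n\ge C(m+t)$.

**Normalization.** A linear change of the data, with the corresponding congruence of the parameters, shifts $f$ by a constant. It preserves local norms, stationary points and the algorithm below. We therefore use coordinates in which $\Sigma_\circ=I$, and set
$$
\mathcal U:=\{\Sigma^{-1}-I:\Sigma\in\mathcal L_{++}\},\qquad \mathcal U_\rho:=\{U\in\mathcal U:\|U\|\le\rho\}.
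$$
For $U=\Sigma^{-1}-I$, formula (2) gives
$$
\langle\nabla f(\Sigma),\Sigma-I\rangle=\langle U^2,S\rangle+\langle U,S-I\rangle . \tag{4}
$$
We will show that the first term on the right dominates the second everywhere outside a small ball.

### 3.1 Uniform estimates on the set of inverses

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. For every $p$, every $m$-dimensional space $\mathcal L\ni I$, every $\rho\ge1$ and every $\epsilon\in(0,1]$, the set $\mathcal U_\rho$ has an $\epsilon$-net in Frobenius norm with at most $(2\rho/\epsilon)^{C_1m}$ elements.*

A volume argument in $\mathcal L$ does not give this bound, because the matrices $\Sigma$ corresponding to $\mathcal U_\rho$ can form an unbounded set. Theorem 2 lets us control both terms of (4).

**Lemma 3.** *With probability at least $1-e^{-t}$, the following hold simultaneously:*
$$
|\langle U,S-I\rangle|\le C\eta\,(1+\|U\|)^{9/8}\qquad\text{for all }U\in\mathcal U, \tag{5}
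$$
$$
\langle U^2,S\rangle\ge c\,\|U\|^{15/8}\qquad\text{for all }U\in\mathcal U\text{ with }\|U\|\ge\tfrac1{20}, \tag{6}
$$
$$
\|P_{\mathcal L}(S-I)\|\le C\eta . \tag{7}
$$

We call this event $\mathcal E$.

**Remark 4.** The exponent in (6) cannot be replaced by $2$. Let $\mathcal L$ be the three-dimensional space of diagonal matrices with entries $\theta_1+\theta_2\cos\phi_i+\theta_3\sin\phi_i$, where $\phi_i=2\pi i/p$. For $\Sigma_{ii}=1+s-\cos(\phi_i-\phi_j)$ and $s\downarrow0$, the ratio $\langle U^2,S\rangle/\|U\|^2$ tends to $S_{jj}$. For standard Gaussian data and fixed $n$, we have $\min_jS_{jj}\to0$ in probability as $p\to\infty$. Thus the usual restricted eigenvalue property fails in the regime we study.

### 3.2 Uniqueness of the stationary point

Let $\mathcal B:=\{\Sigma\in\mathcal L:\|\Sigma-I\|\le1/10\}$. The next lemma describes the objective outside and inside this ball.

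**Lemma 5.** *On $\mathcal E$, the following hold, where $\rho:=\|\Sigma^{-1}-I\|$.*

*(a) If $\Sigma\in\operatorname{dom}F\setminus\mathcal B$, then $\rho\ge1/11$ and $\langle\nabla f(\Sigma),\Sigma-I\rangle+g(\Sigma)-g(I)\ge c\rho^{15/8}$.*

*(b) For all $\Sigma\in\mathcal L_{++}$ and $A\in\mathcal L$, we have $b_\Sigma(A)\le C(1+\rho)^{9/8}\|A\|_\Sigma^2$.*

*(c) For all $\Sigma\in\mathcal B$ and $A\in\mathcal L$, we have $D^2f(\Sigma)[A,A]\ge\frac25\|A\|^2$.*

Our main result follows.

**Theorem 6.** *On $\mathcal E$, and hence with probability at least $1-e^{-t}$, problem (1) is unimodal. Its solution $\widehat\Sigma$ satisfies*
$$
\|\widehat\Sigma-\Sigma_*\|_{\Sigma_*}\le C\eta,\qquad F(\Sigma_\circ)-F(\widehat\Sigma)\le C\eta^2 .
$$

### 3.3 A damped proximal scoring method

At $\Sigma\in\operatorname{dom}F$, we solve the strongly convex subproblem
$$
M_\Sigma:=\operatorname*{argmin}_{M\in\mathcal L}\Big\{\tfrac12\|M-S\|_\Sigma^2+g(M)\Big\}. \tag{8}
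$$
For $g=0$, this is Anderson's scoring update. Define
$$
d:=M_\Sigma-\Sigma,\quad \lambda:=\|d\|_\Sigma,\quad \beta^2:=b_\Sigma(d),\quad \nu:=-\langle\nabla f(\Sigma),d\rangle+g(\Sigma)-g(M_\Sigma). \tag{9}
$$

**Step-size selection.** Tran-Dinh et al. (2015) obtain closed-form step sizes for convex self-concordant objectives by combining the optimality condition of a proximal subproblem with an upper bound in the local norm. The next lemma adapts their argument to the nonconvex function $f$. It holds for every sample.

**Lemma 7.** *We have $\nu\ge\lambda^2$, and for all $M\in\mathcal L$,*
$$
\langle\nabla f(\Sigma),\Sigma-M\rangle+g(\Sigma)-g(M)\le\nu+\sqrt\nu\,\|M-\Sigma\|_\Sigma . \tag{10}
$$
*If $\nu>0$ and $\alpha:=(1+\lambda+2\beta^2/\nu)^{-1}$, then $\Sigma+\alpha d\in\operatorname{dom}F$ and $F(\Sigma+\alpha d)\le F(\Sigma)-\alpha\nu/2$.*

---

**Algorithm 1** (*Damped proximal scoring*)

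**Input:** any $\Sigma_0\in\operatorname{dom}F$ and a tolerance $\tau>0$.

**For** $k=0,1,\dots$:

1. Solve (8) at $\Sigma_k$ and compute $d,\lambda,\beta,\nu$ from (9).
2. If $\nu\le\tau$, return $\Sigma_k$.
3. Set $\Sigma_{k+1}:=\Sigma_k+(1+\lambda+2\beta^2/\nu)^{-1}d$.

---

**Iteration complexity.** On $\mathcal E$, a step taken outside $\mathcal B$ lowers the objective by at least a constant. A step taken inside $\mathcal B$ removes a constant fraction of any gap below one.

**Theorem 8.** *On $\mathcal E$, for every $\Sigma_0\in\operatorname{dom}F$ and every $\tau\in(0,c_0]$, Algorithm 1 stops after at most*
$$
C\big(F(\Sigma_0)-F(\widehat\Sigma)+\log(1/\tau)\big)
$$
*iterations. Its output $\Sigma$ satisfies $F(\Sigma)-F(\widehat\Sigma)\le3\tau$ and $\|\Sigma-\widehat\Sigma\|_{\Sigma_\circ}^2\le15\tau$.*

All iterations use the same sample, and $\Sigma_0$ may depend on it.

## 4 Concrete instances

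### 4.1 Learning structured Gaussians in total variation

Let the data be Gaussian with $\Sigma_*\in\mathcal L_{++}$, and let $g=0$. Suppose we are given a basis of $\mathcal L$ and one matrix $G\in\mathcal L_{++}$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_*^{-1}G$.

**Corollary 9.** *Let $\varepsilon\in(0,1)$, $\delta\in(0,1/8]$ and $n\ge C(m+\log(1/\delta))/\varepsilon^2$. Run Algorithm 1 from $\Sigma_0=p^{-1}\operatorname{tr}(G^{-1}S)\,G$ with $\tau=c\varepsilon^2$. With probability at least $1-\delta$, it returns $\Sigma\in\mathcal L_{++}$ with*
$$
\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma_*)\big)\le\varepsilon
$$
*after $O(p\log\kappa+\log(2/\varepsilon))$ iterations. Each iteration costs $O(mp^3+m^2p^2)$ arithmetic operations.*

The algorithm does not need to know $\kappa$. The sample sizes in Theorem 6 and Corollary 9 are both of optimal order.

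**Proposition 10.** *(a) For each $m\ge3$ there is an $m$-dimensional model in which $\inf f=-\infty$ almost surely for Gaussian data with $n\le m-2$.*

*(b) Let $\varepsilon\le1/4000$ and $\delta\le1/8$. In every $m$-dimensional model, any estimator with total variation error at most $\varepsilon$ with probability $1-\delta$, for all $\Sigma_*\in\mathcal L_{++}$, needs $n\ge c(m+\log(1/\delta))/\varepsilon^2$.*

### 4.2 Nonnegative kernel combinations

Let $g$ be the indicator of $\{\sum_{j\le m}\theta_jG_j:\theta\ge0\}$. Then (8) is a nonnegative least squares problem in $m$ variables. If the model is correct, $C(m+t)$ independent tasks make the marginal likelihood unimodal in $\Sigma$ with probability at least $1-e^{-t}$. This holds for any kernels and any number of locations. The true weights may lie on the boundary of the orthant.

### 4.3 Moving average processes

Let $\mathcal L$ consist of the Toeplitz matrices of bandwidth $q<p$, with autocovariances $r_0,\dots,r_q$. Let $g$ enforce the convex constraint $r_0+2\sum_jr_j\cos(j\omega)\ge0$ for all $\omega$. Given $C(q+t)$ independent Gaussian records from this model, the exact likelihood is unimodal in the autocovariances with probability at least $1-e^{-t}$. The record length is arbitrary, and unit roots are allowed.

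## 5 Conclusions

A constant number of samples per parameter makes the likelihood of any correctly specified linear covariance model unimodal with high probability. At the sample size needed for accurate estimation, local optimization therefore finds the maximum likelihood estimator.

Our bounds assume that the convex subproblems (8) are solved exactly. The iteration count retains a logarithmic dependence on the conditioning, although the sample size does not. Particular models can also become unimodal with fewer than $m$ samples, as the unrestricted model does at $n=p$. Determining the threshold of an individual model remains open.

## Appendix A. Technical proofs

### A.1 Proof of Theorem 2

We first bound the packing numbers of a rational image in a way that does not involve the target dimension. The proof combines the random separation argument of Dudley (1978) with Warren's bound.

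**Lemma 11.** *Let $H$ be a Euclidean space. Let $P:\mathbb R^m\to H$ and $q:\mathbb R^m\to(0,\infty)$ be polynomial of degree at most $k$, where $k\ge1$, and let $0<\epsilon\le R$. If $y_1,\dots,y_M$ are values of $P/q$ with norms at most $R$ and pairwise distances at least $\epsilon$, then $M\le(CkR/\epsilon)^{2m}$ for an absolute constant $C$.*

*Proof.* Let $(\gamma,\zeta)$ be standard Gaussian in $H\times\mathbb R$. For $a\ne b$, the vectors $(y_a,R)$ and $(y_b,R)$ have length at most $\sqrt2R$ and span a parallelogram of area at least $R\epsilon$. Their angle is thus at least $\epsilon/(2R)$. Hence $\langle\gamma,y\rangle+R\zeta$ has opposite signs at $y_a$ and $y_b$ with probability at least $\epsilon/(2\pi R)$.

Take $N:=m+\lceil4\pi R\epsilon^{-1}\log M\rceil$ independent copies. By a union bound, with positive probability they separate all pairs and vanish at none of the points. The polynomials $\langle\gamma_j,P\rangle+R\zeta_jq$, $j\le N$, then realize $M$ different sign vectors. For $x:=M^{1/m}$, Warren's bound gives
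$$
x\le 4ekN/m\le C(kR/\epsilon)(1+\log x)\le2C(kR/\epsilon)\sqrt x .
$$
The claim follows. $\square$

Now let $U=\Sigma^{-1}-I\in\mathcal U_\rho$. Write $\Delta:=\Sigma-I\in\mathcal L$, with eigenvalues $\delta_j>-1$. The eigenvalues of $U$ are $-\delta_j/(1+\delta_j)$.

**Step 1: a bounded resolvent.** With $\mathrm i=\sqrt{-1}$, define
$$
Z:=(I+\mathrm i\Delta)^{-1}-I=-(\Delta^2+\mathrm i\Delta)(I+\Delta^2)^{-1}.
$$
We regard complex matrices as a real Euclidean space. Since $(1+\delta)^2\le2(1+\delta^2)$,
$$
\|Z\|^2=\sum_j\frac{\delta_j^2}{1+\delta_j^2}\le2\rho^2. \tag{11}
$$
The matrix $J:=(I+\Delta)^{-1}(I+\mathrm i\Delta)=I+U-\mathrm iU$ has $\|J\|_{\rm op}\le3\rho$. Let primes denote the same objects for a second point $U'\in\mathcal U_\rho$. The resolvent identities
$$
U-U'=(I+\Delta)^{-1}(\Delta'-\Delta)(I+\Delta')^{-1},\qquad Z-Z'=\mathrm i\,(I+\mathrm i\Delta)^{-1}(\Delta'-\Delta)(I+\mathrm i\Delta')^{-1}
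$$
give $U-U'=-\mathrm iJ(Z-Z')J'$. Therefore
$$
\|U-U'\|\le9\rho^2\|Z-Z'\|. \tag{12}
$$

**Step 2: reducing the degree.** We truncate the expansions of the determinant and the adjugate of $I+\Delta^2$. Let $a_j:=\delta_j^2$, and let $e_l$ be the $l$-th elementary symmetric polynomial in the $a_j$, with $e_0=1$ and $e_l=0$ for $l>p$. It is the sum of the principal $l\times l$ minors of $\Delta^2$, so it is a polynomial of degree at most $2l$ in $\Delta$. For an integer $k\ge1$, set
$$
q:=\sum_{l=0}^ke_l\ \ge1,\qquad Q:=\sum_{l=0}^{k-1}\sum_{r=0}^l(-1)^re_{l-r}\Delta^{2r},\qquad Z_k:=-\frac{(\Delta^2+\mathrm i\Delta)Q}{q}.
$$
The numerator and denominator of $Z_k$ have degree at most $2k$ in the $m$ coordinates of $\Delta$.

Let $e_l^{(j)}$ be the elementary symmetric polynomial with $a_j$ omitted. The recursion $e_l^{(j)}=e_l-a_je_{l-1}^{(j)}$ shows that $Q$ acts on the $j$-th eigenvector of $\Delta$ as multiplication by $\sum_{l<k}e_l^{(j)}$.

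To compare this sum with $q$, we use the Bernoulli representation familiar from determinantal processes (Hough et al., 2006). Let $\xi_j$ be independent Bernoulli variables with means $a_j/(1+a_j)$, and let $Y:=\sum_j\xi_j$. Then
$$
\mathbb P(Y=l)=\frac{e_l}{\prod_i(1+a_i)},\qquad \mathbb P(Y-\xi_j=l)=\frac{e_l^{(j)}}{\prod_{i\ne j}(1+a_i)} .
$$
So the $j$-th eigenvalue of $Q/q$ is $w_j/(1+a_j)$, where
$$
w_j:=\frac{\mathbb P(Y-\xi_j\le k-1)}{\mathbb P(Y\le k)} .
$$
The event in the numerator is contained in the event in the denominator, so $w_j\le1$. By (11), $\mathbb EY\le2\rho^2$, and Markov's inequality gives $w_j\ge\mathbb P(Y\le k-1)\ge1-2\rho^2/k$. Since $Z_k$ is obtained by multiplying the $j$-th eigenvalue of $Z$ by $w_j$,
$$
\|Z_k\|\le2\rho,\qquad\|Z_k-Z\|\le3\rho^3/k. \tag{13}
$$

**Step 3: counting.** Put $\epsilon':=\epsilon/(27\rho^2)$ and $k:=\lceil3\rho^3/\epsilon'\rceil$. Take an $\epsilon$-separated subset of $\mathcal U_\rho$. By (12), the corresponding matrices $Z$ are $3\epsilon'$-separated. By (13), the matrices $Z_k$ are $\epsilon'$-separated. Lemma 11, with degree $2k$ and $R=2\rho$, bounds their number by $(C\rho^8/\epsilon^2)^{2m}\le(2\rho/\epsilon)^{C_1m}$. A maximal $\epsilon$-separated subset is an $\epsilon$-net. $\square$

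### A.2 Proof of Lemma 3

In normalized coordinates, $x_i=Wz_i$ for a matrix $W$ with $\|WW^T-I\|\le\eta\le1/2$. In particular, $\mathbb ES=WW^T$.

**Bounds for a fixed matrix.** For symmetric $A$, we have $\|W^TAW\|\le\frac32\|A\|$. Assumption A.1 and Bernstein's inequality give, with probability at least $1-2e^{-y}$,
$$
|\langle A,S-I\rangle|\le\big(\eta+C\sqrt{y/n}+Cy/n\big)\|A\|. \tag{14}
$$

Define the seminorm $|A|_S:=\|AS^{1/2}\|=\langle A^2,S\rangle^{1/2}$. For a unit vector $v$ and $\theta>0$, A.1 gives
$$
\mathbb Ee^{-\theta(v^Tz)^2}=\int_0^\infty2\theta s\,e^{-\theta s^2}\,\mathbb P(|v^Tz|\le s)\,ds\le B/\sqrt\theta .
$$
For $A\neq0$, the ratio $\|AWz\|^2/\|AW\|^2$ is a convex combination of squares $(v^Tz)^2$. By convexity of the exponential, it satisfies the same bound. Also $\|AW\|^2\ge\|A\|^2/2$. Independence and Markov's inequality with $\theta=1/(2s^2)$ now yield
$$
\mathbb P\big(|A|_S\le s\|A\|\big)\le\big(e^{2\theta s^2}B/\sqrt\theta\big)^n\le(4Bs)^n. \tag{15}
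$$

**Nets at all scales.** For integers $j,l\ge0$, Theorem 2 provides a $2^{-l}$-net $\mathcal N_{j,l}$ of $\mathcal U_{2^j}$ with $\log|\mathcal N_{j,l}|\le C_1m(1+j+l)$. Let $\mathcal A_{j,l}$ consist of:

- the elements of $\mathcal N_{j,l}$;
- all differences $D=V-V'$ with $V\in\mathcal N_{j,l+1}$ and $V'\in\mathcal N_{j,l}$, and their squares $D^2$;
- a fixed $\frac12$-net of the unit sphere of $\mathcal L$, of size at most $5^m$.

Then $\log|\mathcal A_{j,l}|\le Cm(1+j+l)$. Apply (14) with $y=C'(m+t)(1+j+l)$ for a large constant $C'$, and take a union bound over all $j,l$. With probability at least $1-e^{-t}/2$,
$$
|\langle A,S-I\rangle|\le C\eta(1+j+l)\|A\|\qquad\text{for all }j,l\ge0\text{ and }A\in\mathcal A_{j,l}. \tag{16}
$$
Applied to the net of the sphere, this gives (7).

**Proof of (5).** Given $U\in\mathcal U$, let $j\ge0$ be the least integer with $\|U\|\le2^j$. Let $V_l$ be a nearest point to $U$ in $\mathcal N_{j,l}$, and put $D_l:=V_{l+1}-V_l$. Then $V_l\to U$ and $\|D_l\|\le2^{1-l}$. By (16),
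$$
|\langle U,S-I\rangle|\le C\eta\Big((1+j)2^j+\sum_{l\ge0}(1+j+l)2^{-l}\Big)\le C\eta(1+j)2^j .
$$
Since $2^j\le2(1+\|U\|)$, this implies (5).

**Proof of (6).** Applying (16) to $D_l^2$ and using $\|D_l^2\|\le\|D_l\|^2$, we obtain $|D_l|_S^2\le C(1+j+l)\|D_l\|^2$. Summing along the chain gives
$$
|U-V_l|_S\le C_2(1+j+l)2^{-l}\qquad\text{for all }l\ge0, \tag{17}
$$
where $C_2$ depends only on $B$. Fix an integer $l_0\ge6$, also depending only on $B$, such that
$$
C_2(1+2j+l_0)2^{-j-l_0}\le\frac1{1280B}\qquad\text{for all }j\ge0 .
$$

Let $s_j:=2^{-j/16}/(16B)$. By (15), the probability that $|V|_S<s_j\|V\|$ for some $j$ and some $V\in\mathcal N_{j,j+l_0}$ is at most
$$
\sum_{j\ge0}e^{C_1m(1+2j+l_0)}\,4^{-n}\,2^{-jn/16}\le e^{-t}/2 .
$$
The last inequality holds because $n\ge(m+t)/c_0^2$ and $c_0$ is small. We work outside this exceptional event.

Suppose $\|U\|\ge1/20$. The minimality of $j$ gives $\|U\|\ge2^j/20$, and so $\|V_{j+l_0}\|\ge2^j/40$. By (17),
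$$
|U|_S\ge\frac{2^{15j/16}}{640B}-\frac1{1280B}\ge\frac{\|U\|^{15/16}}{1280B}.
$$
Squaring proves (6). The constants in (5)–(7) do not depend on $c_0$, so we may decrease $c_0$ further below. $\square$

### A.3 Proofs of unimodality: Lemma 5 and Theorem 6

**Proof of Lemma 5.** Put $K:=\Sigma^{-1}$, $U:=K-I$ and $\Delta:=\Sigma-I$. Comparing eigenvalues gives $\rho\ge\|\Delta\|/(1+\|\Delta\|)$, which is at least $1/11$ outside $\mathcal B$. By (4)–(6), $g\ge0$ and $g(I)\le\eta^2$, the expression in (a) is at least
$$
c\rho^{15/8}-C\eta(1+\rho)^{9/8}-\eta^2 .
$$
For small $c_0$, this is at least $\frac c2\rho^{15/8}$ for all $\rho\ge1/11$. This proves (a).

For (b) and (c), we estimate the curvature by a second difference, to which (5) applies. Normalize $\|A\|_\Sigma=1$ and let $\tilde A:=K^{1/2}AK^{1/2}$. The matrices $\Sigma\pm A/4$ belong to $\mathcal L_{++}$, so $U_\pm:=(\Sigma\pm A/4)^{-1}-I$ belong to $\mathcal U$. Moreover, $\|U_\pm-U\|\le\|K\|_{\rm op}/3\le(1+\rho)/3$. Define
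$$
T:=8(U_++U_--2U)=K^{1/2}\tilde A^2\big(I-\tilde A^2/16\big)^{-1}K^{1/2}.
$$
The second expression for $T$, and (5) applied to the first, give
$$
KAKAK\preceq T\preceq\tfrac{16}{15}KAKAK,\qquad|\langle T,S-I\rangle|\le C\eta(1+\rho)^{9/8}.
$$
The number $\operatorname{tr}(KAKAK)=\langle K,\tilde A^2\rangle$ lies between the smallest and largest eigenvalues of $K$. Thus
$$
b_\Sigma(A)\le\langle T,S\rangle\le\tfrac{16}{15}(1+\rho)+C\eta(1+\rho)^{9/8},
$$
which proves (b).

On $\mathcal B$, we have $\rho\le1/9$ and $K\succeq\frac{10}{11}I$. For small $c_0$, therefore,
$$
b_\Sigma(A)\ge\tfrac{15}{16}\langle T,S\rangle\ge\tfrac{15}{16}\big(\tfrac{10}{11}-C\eta\big)\ge\tfrac34 .
$$
By (2), $D^2f(\Sigma)[A,A]\ge\frac12\|A\|_\Sigma^2\ge\frac12(\frac{10}{11})^2\|A\|^2\ge\frac25\|A\|^2$. $\square$

**Proof of Theorem 6.** By Lemma 5(a), no point outside $\mathcal B$ is stationary. By the same bound and convexity of $g$, a small move from such a point toward $I$ strictly decreases $F$.

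For any $\Sigma\in\operatorname{dom}F$, the lower semicontinuous function $F$ attains its minimum on the segment $[I,\Sigma]$. By the previous paragraph, it does so in $\mathcal B$. Hence a minimizer $\widehat\Sigma$ of $F$ on the compact set $\mathcal B$ is a global minimizer, and so it is stationary.

Any stationary point $\Sigma'$ lies in $\mathcal B$. Definition 1 and Lemma 5(c) give
$$
F(\Sigma)\ge F(\Sigma')+\tfrac15\|\Sigma-\Sigma'\|^2\qquad\text{for all }\Sigma\in\mathcal B. \tag{18}
$$
Taking $\Sigma=\widehat\Sigma$ shows that $\Sigma'=\widehat\Sigma$.

Finally, let $r:=\|\widehat\Sigma-I\|$. Since $\nabla f(I)=I-S$, estimate (7) and Lemma 5(c) imply
$$
0\ge F(\widehat\Sigma)-F(I)\ge-C\eta r+r^2/5-\eta^2 .
$$
Thus $r\le C\eta$ and $F(I)-F(\widehat\Sigma)\le C\eta^2$. As $\|\Sigma_*-I\|\le\eta\le1/2$, we conclude that $\|\widehat\Sigma-\Sigma_*\|_{\Sigma_*}\le2(r+\eta)\le C\eta$. $\square$

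### A.4 Proofs of convergence: Lemma 7 and Theorem 8

**Proof of Lemma 7.** The smooth part of (8) has gradient $K(M_\Sigma-S)K=\nabla f(\Sigma)+KdK$ at $M_\Sigma$. Optimality therefore gives, for all $M\in\mathcal L$,
$$
g(M)\ge g(M_\Sigma)-\langle\nabla f(\Sigma)+KdK,\,M-M_\Sigma\rangle .
$$
Rearranging,
$$
\langle\nabla f(\Sigma),\Sigma-M\rangle+g(\Sigma)-g(M)\le\nu-\lambda^2+\langle KdK,M-\Sigma\rangle .
$$
The choice $M=\Sigma$ gives $\nu\ge\lambda^2$. The Cauchy–Schwarz inequality in the local norm then gives (10).

Since $\alpha\lambda<1$, we have $\Sigma+\alpha d\succeq(1-\alpha\lambda)\Sigma\succ0$. Hence
$$
(\Sigma+\alpha d)^{-1}=K-\alpha KdK+\alpha^2Kd(\Sigma+\alpha d)^{-1}dK\preceq K-\alpha KdK+\frac{\alpha^2}{1-\alpha\lambda}KdKdK .
$$
Concavity gives $\log\det(\Sigma+\alpha d)\le\log\det\Sigma+\alpha\langle K,d\rangle$. Since $\alpha\le1$, convexity gives $g(\Sigma+\alpha d)\le g(\Sigma)+\alpha(g(M_\Sigma)-g(\Sigma))$. Combining the three bounds,
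$$
F(\Sigma+\alpha d)\le F(\Sigma)-\alpha\nu+\frac{\alpha^2\beta^2}{1-\alpha\lambda}.
$$
Our choice of $\alpha$ satisfies $1-\alpha\lambda=\alpha(1+2\beta^2/\nu)$, so the last term is at most $\alpha\nu/2$. $\square$

**Proof of Theorem 8.** Consider an iterate $\Sigma$, with $\rho:=\|\Sigma^{-1}-I\|$ and gap $h:=F(\Sigma)-F(\widehat\Sigma)$. By Lemmas 5(b) and 7, $\beta^2\le C(1+\rho)^{9/8}\nu$ and $\lambda\le\sqrt\nu$. A step from $\Sigma$ therefore lowers $F$ by at least
$$
c\min\big\{\nu(1+\rho)^{-9/8},\ \sqrt\nu\big\}. \tag{19}
$$

*Case 1: $\Sigma\notin\mathcal B$.* Use (10) with $M=I$, noting that $\|I-\Sigma\|_\Sigma=\rho$. Lemma 5(a) gives $c\rho^{15/8}\le\nu+\rho\sqrt\nu$. Since $\rho\ge1/11$, it follows that $\nu\ge c\rho^{7/4}$. For small $c_0$ this exceeds $\tau$, so the algorithm does not stop. The decrease (19) is at least $c\rho^{5/8}$, which is bounded below by a positive constant.

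*Case 2: $\Sigma\in\mathcal B$.* Let $r:=\|\Sigma-\widehat\Sigma\|$. Lemma 5(c) and (10) with $M=\widehat\Sigma$ give
$$
h\le\nu+\tfrac{10}9\sqrt\nu\,r-r^2/5\le3\nu .
$$
If the algorithm stops, then $h\le3\tau$, and $r^2\le15\tau$ by (18). Otherwise, since $\rho\le1/9$, the decrease (19) is at least $c\min\{\nu,1\}$, where $\nu\ge\max\{\tau,h/3\}$.

In both cases, each step lowers the gap by at least $c\min\{1,\max\{h,\tau\}\}$. So there are at most $1+C(F(\Sigma_0)-F(\widehat\Sigma))$ steps with $h>1$, at most $C\log(1/\tau)$ steps with $\tau<h\le1$, and at most $C$ further steps. $\square$

### A.5 Proofs of Corollary 9 and Proposition 10

**Proof of Corollary 9.** Take $\Sigma_\circ=\Sigma_*$ and $t=\log(1/\delta)$. By Theorems 6 and 8, the output satisfies $\|\Sigma-\Sigma_*\|_{\Sigma_*}\le C\eta+\sqrt{15\tau}\le2\varepsilon/3$. Now (3) gives the error bound.

The matrix $\Sigma_0$ minimizes $f$ over the positive multiples of $G$. One such multiple $G'$ satisfies $\Sigma_*\preceq G'\preceq\kappa\Sigma_*$. Hence
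$$
f(\Sigma_0)\le f(G')\le f(\Sigma_*)+p\log\kappa\le f(\widehat\Sigma)+C\eta^2+p\log\kappa ,
$$
and Theorem 8 gives the iteration count. For a basis $A_1,\dots,A_m$ of $\mathcal L$, problem (8) is a linear system with matrix $(\operatorname{tr}(KA_iKA_j))_{i,j}$. Since $m\le p^2$, it can be formed and solved in $O(mp^3+m^2p^2)$ operations. $\square$

**Proof of Proposition 10.** (a) Let $\mathcal L$ consist of the matrices $\begin{pmatrix}a&w^T\\ w&a'I\end{pmatrix}$ with $a,a'\in\mathbb R$ and $w\in\mathbb R^{m-2}$. Split the observations accordingly as $x_i=(u_i,y_i)$. If $n\le m-2$, the $y_i$ are almost surely linearly independent, so some $w$ satisfies $w^Ty_i=u_i$ for all $i$. With $a'=1$ and $a=\|w\|^2+s$, we get $f=\log s+n^{-1}\sum_i\|y_i\|^2$. This tends to $-\infty$ as $s\downarrow0$.

(b) After a congruence, $I\in\mathcal L$. Let $r:=1000\varepsilon\le1/4$. By a volume argument, the ball of radius $r$ about $I$ in $\mathcal L$ contains $2^m$ points with pairwise distances at least $r/2$. Any two of them satisfy
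$$
\tfrac25r\le\|\Sigma'-\Sigma\|_\Sigma\le\tfrac83r\le\tfrac23 .
$$
By (3), the corresponding Gaussians are at total variation distance at least $4\varepsilon$. An estimator with the stated accuracy therefore identifies the true point with probability at least $1-\delta$.

Since $u-\log(1+u)\le\frac32u^2$ for $|u|\le\frac23$, the pairwise Kullback–Leibler divergences are at most $6r^2$. Fano's inequality and the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) give, respectively,
$$
(1-\delta)\,m\log2\le6nr^2+\log2,\qquad \delta\ge\tfrac14e^{-6nr^2}.
$$
The first yields $n\ge cm/\varepsilon^2$ for $m\ge2$. The second yields $n\ge c\log(1/\delta)/\varepsilon^2$, which also covers $m=1$. $\square$
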